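\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\spn}{span}

\title{\LARGE \bf
A Short Proof of Local Convergence for\\ Rigid Formations with Equilibrium Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the local convergence theorem of Yue and Zelazo for a dynamic formation controller that sustains equilibrium edge forces. The setting is theirs: planar single-integrator agents, an infinitesimally rigid target, and a small initial shape error and controller state. Following Krasovskii's method, we build the storage function from the closed-loop velocities. The coupling terms between the agents and the controller then cancel, the speed decays exponentially, and one integration gives both confinement and convergence. The argument needs no condition on the gains beyond positivity, and it yields exponential convergence to a single equilibrium. Of the two original hypotheses on the subspace of admissible forces, rotation invariance and a uniform spectral gap, we show that either one suffices for this convergence.
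\end{abstract}

\section{Introduction}
In distance-constrained formation control, a team of agents must reach a shape specified by the lengths of the edges of a graph~\cite{oh2015survey}. When the target is infinitesimally rigid, these lengths locally fix the configuration up to a rigid motion~\cite{asimow1979rigidity}. Static controllers for this task are well understood locally. Convergence has been established for the gradient law~\cite{krick2009}, for generalized gradient laws~\cite{sun2016}, and through spectral conditions in edge space~\cite{theran2026formation}.

Yue and Zelazo~\cite{yue2026forces} recently designed a dynamic edge controller whose forces can remain nonzero at equilibrium, within a prescribed subspace of balanced forces. Their main result~\cite[Theorem~1]{yue2026forces} is that the closed-loop state and all port signals converge locally to their target sets. It assumes that the subspace is rotation invariant, that an associated Gram matrix has a uniform spectral gap, and that the gains satisfy an inequality involving this gap.

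Their proof, the only one we know of, uses transversal passivity~\cite{yue2026Tpassivity} and stores the squared distance to the target shape together with the squared controller state. However, the supplies of the agents and the controller do not cancel for this storage. The proof must therefore estimate a compatibility defect between two nearest-point projections, and dominate an indefinite cross term by means of the gain inequality. It then obtains compactness from the conserved centroid and applies the confinement and convergence results of~\cite{yue2026Tpassivity}.

These steps can be avoided by storing velocities. The idea is Krasovskii's~\cite{krasovskii1963}. The cancellation it produces is familiar from nonlinear circuits~\cite{brayton1964} and primal--dual dynamics~\cite{feijer2010}, and it is formulated as a passivity property in~\cite{kosaraju2019}. We combine it with the standard observation that a trajectory with small, exponentially decaying speed cannot travel far, which is used for static formation controllers in~\cite[Theorem~II.5 and Lemma~II.6]{theran2026formation}. Convergence near a manifold of equilibria can also be studied through the generalized principle of linearized stability~\cite{pruss2009}. We need neither that principle nor the spectral analysis required to apply it.

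This paper makes three contributions, all for planar, infinitesimally rigid targets and small initial shape errors and controller states. First, we identify velocity variables in which the coupling cancels, and use them to prove~\cite[Theorem~1]{yue2026forces} from linear algebra, Taylor's formula, and the continuation of solutions of differential equations. Second, the same proof covers all positive gains and gives exponential convergence to a single equilibrium under the spectral gap alone. Third, a short additional estimate shows that rotation invariance can replace the spectral gap.

Section~\ref{sec:preliminaries} recalls the model, and Section~\ref{sec:reformulation} rewrites it in velocity variables. Section~\ref{sec:convergence} contains the proofs. Section~\ref{sec:examples} gives two cases outside the original hypotheses, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notations}
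We use the Euclidean norm for vectors, the induced norm for matrices, and $\dist$ for the distance to a set. The symbols $I_n$, $\mathbf 1_n$, and $\otimes$ stand for the identity matrix, the vector of ones, and the Kronecker product. The planar rotation by $\pi/2$ is $J\in SO(2)$, and $\mathrm P_{\mathcal L}$ is the orthogonal projector onto a subspace $\mathcal L$.

\section{Preliminaries}\label{sec:preliminaries}
This section fixes the setting of~\cite{yue2026forces}, from which we take only definitions.

\subsection{Graph Rigidity and the Target Formation}
Consider a connected simple graph with $n\ge3$ vertices, $m$ edges, and oriented incidence matrix $E$, and let $\bar E:=E\otimes I_2$. A configuration $p\in\mathbb R^{2n}$ has edge vectors $(\bar E^\top p)_k\in\mathbb R^2$. Fix a target $p^\star$ with edge lengths $d_k>0$, and define the length errors $\ell=(\ell_1,\ldots,\ell_m)^\top$ by
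\[
\ell_k(p):=\|(\bar E^\top p)_k\|-d_k .
\]
Where all edge vectors are nonzero, let $\widehat u_k$ be their unit directions and set
\[
U(p):=\blkdiag(\widehat u_1,\ldots,\widehat u_m),\quad
R(p):=\frac{\partial\ell}{\partial p}=U^\top\bar E^\top .
\]
Then $U^\top U=I_m$, and $R$ is the rigidity matrix up to a positive scaling of its rows. The target is always assumed \emph{infinitesimally rigid}, that is, $\rank R(p^\star)=2n-3$.

A \emph{rigid motion} is a map $p\mapsto(I_n\otimes Q)p+\mathbf 1_n\otimes\eta$ with $Q\in SO(2)$ and $\eta\in\mathbb R^2$. It sends $U$ to $(I_m\otimes Q)U$ and leaves $\ell$ and $RR^\top$ unchanged. The orbit $\mathcal M$ of $p^\star$ under rigid motions is closed, and we write
\[
\mathcal T_r:=\{p\in\mathbb R^{2n}:\dist(p,\mathcal M)<r\}.
\]
For every $q\in\mathcal M$, the triangle inequality on each edge gives $\|\ell(p)\|\le\|\bar E^\top(p-q)\|$. Hence
\begin{equation}\label{eq:length_bound}
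\|\ell(p)\|\le\|\bar E\|\dist(p,\mathcal M).
\end{equation}

\subsection{Edge Controller and Port Targets}
Fix gains $a,b,g>0$ and a subspace $\mathcal Z\subseteq\ker\bar E$ of balanced edge forces, and let $G_{\mathcal Z}(p):=U^\top\mathrm P_{\mathcal Z^\perp}U$. The closed loop of~\cite{yue2026forces} has state $x=(p,\xi)\in\mathbb R^{2n}\times\mathbb R^m$ and dynamics
\begin{equation}\label{eq:closed_loop}
\begin{cases}
\dot p=-R(p)^\top(b\,\xi+g\,\ell),\\
\dot\xi=G_{\mathcal Z}(p)(b\,\ell-a\,\xi).
\end{cases}
\end{equation}
The ports of the agents and of the controller are
\begin{equation}\label{eq:ports}
\begin{aligned}
u_1&=-\bar Ey_2=\dot p, & y_1&=p,\\
u_2&=\bar E^\top p, & y_2&=U(b\,\xi+g\,\ell).
\end{aligned}
\end{equation}
The targets of $u_1,y_1,u_2,y_2$ are $\{0\},\mathcal M,\mathcal C,\mathcal Z$, in this order, where $\mathcal C\subset\mathbb R^{2m}$ is the product of the circles of radii $d_k$ about the origin. The target state set is
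\[
\mathcal X_\star:=\mathcal M\times\ker G_{\mathcal Z}(p^\star).
\]
The size of an initial state is measured by
\[
V_{\mathrm{cl}}(x):=\tfrac12\dist(p,\mathcal M)^2+\tfrac12\|\xi\|^2=\tfrac12N(x)^2,
\]
where $N(x):=\dist(x,\mathcal M\times\{0\})$.

\begin{assumption}\label{ass:subspace}
We consider two conditions on $\mathcal Z$.
\begin{enumerate}
\item[i)] \emph{Rotation invariance:} each $I_m\otimes Q$ with $Q\in SO(2)$ maps $\mathcal Z$ onto itself.
\item[ii)] \emph{Uniform spectral gap:} for some $\rho,\mu_{\mathcal Z}>0$ and all $p\in\mathcal T_\rho$, the edge vectors are nonzero and $G_{\mathcal Z}(p)$ has no eigenvalue in $(0,\mu_{\mathcal Z})$.
\end{enumerate}
\end{assumption}

Under (i), the orthogonal maps $I_m\otimes Q$ commute with $\mathrm P_{\mathcal Z^\perp}$, and therefore
\begin{equation}\label{eq:invariance}
G_{\mathcal Z}(q)=G_{\mathcal Z}(p^\star)\qquad\text{for all }q\in\mathcal M.
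\end{equation}

Theorem~1 of~\cite{yue2026forces} assumes (i), (ii), and
\begin{equation}\label{eq:gain}
4ag\mu_{\mathcal Z}>b^2(1-\mu_{\mathcal Z})^2 .
\end{equation}
It concerns the domain $\mathcal D=\mathcal T_r\times\mathbb R^m$ for a certain $r\in(0,\rho]$. It asserts that, for some $\varepsilon_0>0$, solutions starting in $\mathcal D$ with $V_{\mathrm{cl}}<\varepsilon_0$ are forward complete, stay in a compact subset of $\mathcal D$, and approach $\mathcal X_\star$, while the four ports approach their targets.

\section{Reformulation via Velocity Variables}\label{sec:reformulation}
Let $B(p):=\mathrm P_{\mathcal Z^\perp}U(p)$. Then
\begin{equation}\label{eq:factorization}
\|B\|\le1,\qquad G_{\mathcal Z}=B^\top B,\qquad R^\top=\bar EB,
\end{equation}
where the last equality holds because $\mathcal Z\subseteq\ker\bar E$. Define the \emph{velocity variables}
\begin{equation}\label{eq:velocities}
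v:=-R^\top(b\,\xi+g\,\ell),\qquad w:=B(b\,\ell-a\,\xi),
\end{equation}
and their joint norm $s:=(\|v\|^2+\|w\|^2)^{1/2}$. Along~\eqref{eq:closed_loop},
\begin{equation}\label{eq:rates}
\dot p=v,\quad \dot\ell=Rv,\quad \dot\xi=B^\top w,\quad \|\dot x\|\le s.
\end{equation}
Eliminating $\xi$ from~\eqref{eq:velocities} by means of~\eqref{eq:factorization} gives
\begin{equation}\label{eq:elimination}
b\,\bar Ew-a\,v=(b^2+ag)\,R^\top\ell .
\end{equation}
Our storage function is $\frac12s^2$.

\section{Velocity Dissipation and Local Convergence}\label{sec:convergence}
We first record what is needed from rigidity, and then prove the theorem.

\subsection{Rigidity Near the Target}
The following facts are standard in rigidity-based control; a Taylor estimate like the one below also appears in the proof of~\cite[Lemma~1]{yue2026forces}.

\begin{lemma}[Rigidity bounds]\label{lem:rigidity}
There exist $r_0,\mu_R>0$ such that, for all $p\in\mathcal T_{r_0}$,
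\begin{enumerate}
\item[i)] each edge $k$ has length at least $d_k/2$;
\item[ii)] $R(p)R(p)^\top$ has no eigenvalue in $(0,\mu_R)$;
\item[iii)] $\|R(p)^\top\ell(p)\|\ge\frac12\mu_R\dist(p,\mathcal M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) This follows from~\eqref{eq:length_bound} for small $r_0$. In particular, $U$, $R$, and $B$ have bounded derivatives on $\mathcal T_{r_0}$.

ii) The velocities $\theta(I_n\otimes J)p+\mathbf 1_n\otimes\eta$ of rigid motions form a three-dimensional subspace of $\ker R(p)$, so $\rank R(p)\le2n-3$. The $(2n-3)$-th largest eigenvalue of $RR^\top$ is continuous and is positive at $p^\star$. After decreasing $r_0$, it is at least some $\mu_R>0$ on the ball of radius $r_0$ about $p^\star$, and hence on $\mathcal T_{r_0}$ by invariance.

iii) Let $q\in\mathcal M$ be a point nearest to $p$, and put $h:=p-q$. By minimality, $h$ is orthogonal to the velocities of rigid motions at $q$. These fill $\ker R(q)$ by infinitesimal rigidity, so ii) gives $\|R(q)^\top R(q)h\|\ge\mu_R\|h\|$. Since $\ell(q)=0$, Taylor's formula gives, uniformly on $\mathcal T_{r_0}$,
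\[
R(p)^\top\ell(p)=R(q)^\top R(q)h+O(\|h\|^2).
\]
Decreasing $r_0$ once more proves the claim.
\end{proof}

\subsection{Confinement and Convergence}

\begin{theorem}[Local convergence]\label{thm:main}
Let $p^\star$ be infinitesimally rigid, let $a,b,g>0$, and let $\mathcal Z\subseteq\ker\bar E$ satisfy Assumption~\ref{ass:subspace}(ii). Fix any $r\in(0,\rho]$, and set
\[
\mathcal D:=\mathcal T_r\times\mathbb R^m,\qquad
\lambda:=\tfrac12\min\{g\mu_R,\,a\mu_{\mathcal Z}\}.
\]
There exist $\varepsilon_0,K>0$ with the following property. If $V_{\mathrm{cl}}(x(0))<\varepsilon_0$, then the solution of~\eqref{eq:closed_loop} exists for all $t\ge0$, stays in a compact subset of $\mathcal D$, and obeys
\begin{equation}\label{eq:convergence}
\|x(t)-x_\infty\|\le K\,N(x(0))\,e^{-\lambda t}
\end{equation}
for an equilibrium $x_\infty=(p_\infty,\xi_\infty)$ with $p_\infty\in\mathcal M$ and $\xi_\infty\in\ker G_{\mathcal Z}(p_\infty)$. The ports $(u_1,y_1,u_2,y_2)$ converge to a point of $\{0\}\times\mathcal M\times\mathcal C\times\mathcal Z$. If Assumption~\ref{ass:subspace}(i) also holds, then $x_\infty\in\mathcal X_\star$, so $\dist(x(t),\mathcal X_\star)\to0$.
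\end{theorem}

\begin{proof}
Decreasing $r$ only strengthens the claim, so assume $r\le r_0$. All $O(\cdot)$ bounds below are uniform on $\mathcal D$.

\emph{Step~1 (velocity dissipation).} The matrices $R$ and $B$ are bounded, and $\dot R,\dot B=O(s)$ by Lemma~\ref{lem:rigidity}i) and $\dot p=v$. Also, $\ell,\xi=O(N)$ by~\eqref{eq:length_bound}. Thus~\eqref{eq:velocities} gives $s=O(N)$ and, by the product rule,
\[
\begin{aligned}
\dot v&=-R^\top(b\,\dot\xi+g\,\dot\ell)+O(Ns),\\
\dot w&=B(b\,\dot\ell-a\,\dot\xi)+O(Ns).
\end{aligned}
\]
Take inner products with $v$ and $w$, respectively, and add. Since $Rv=\dot\ell$ and $B^\top w=\dot\xi$, the coupling terms cancel:
\begin{equation}\label{eq:balance}
\begin{aligned}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}s^2
&=-\dot\ell^\top(b\dot\xi+g\dot\ell)+\dot\xi^\top(b\dot\ell-a\dot\xi)+O(Ns^2)\\
&=-g\|\dot\ell\|^2-a\|\dot\xi\|^2+O(Ns^2).
\end{aligned}
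\end{equation}
If $A^\top A$ has no eigenvalue in $(0,\mu)$, then $\|A^\top Az\|^2\ge\mu\|Az\|^2$ for all $z$, by diagonalization. Taking $A=R^\top$ with Lemma~\ref{lem:rigidity}ii), and $A=B$ with Assumption~\ref{ass:subspace}(ii), gives
\begin{equation}\label{eq:gaps}
\|\dot\ell\|^2\ge\mu_R\|v\|^2,\qquad
\|\dot\xi\|^2\ge\mu_{\mathcal Z}\|w\|^2 .
\end{equation}
Hence there is a constant $C>0$ such that, on $\mathcal D$,
\begin{equation}\label{eq:dissipation}
s\le CN,\qquad \tfrac12\tfrac{\mathrm d}{\mathrm dt}s^2\le-(2\lambda-CN)\,s^2 .
\end{equation}

\emph{Step~2 (finite length).} Put
\[
\delta:=\min\Bigl\{r,\frac{\lambda}{C}\Bigr\},\quad
K:=\frac{C}{\lambda},\quad
\varepsilon_0:=\frac{\delta^2}{2(1+K)^2}.
\]
With $N_0:=N(x(0))$, the hypothesis reads $(1+K)N_0<\delta$. Let $[0,T)$ be the maximal interval of existence of the solution in the open set $\Omega:=\{N<\delta\}\subseteq\mathcal D$, where the vector field is smooth. On this interval, \eqref{eq:rates} and~\eqref{eq:dissipation} give $\|\dot x\|\le s\le CN_0e^{-\lambda t}$, so
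\begin{equation}\label{eq:cauchy}
\|x(t')-x(t)\|\le KN_0e^{-\lambda t},\quad 0\le t\le t'<T.
\end{equation}
In particular, the solution stays in the closed ball of radius $KN_0$ about $x(0)$. Since $N$ is $1$-Lipschitz, $N\le(1+K)N_0<\delta$ on this ball. The ball is thus a compact subset of $\Omega$, which forces $T=\infty$. By~\eqref{eq:cauchy}, $x(t)$ has a limit $x_\infty\in\Omega$, and~\eqref{eq:convergence} holds.

\emph{Step~3 (the limit).} By continuity, $v=w=0$ at $x_\infty$, so $x_\infty$ is an equilibrium. There~\eqref{eq:elimination} gives $R^\top\ell=0$, whence $p_\infty\in\mathcal M$ by Lemma~\ref{lem:rigidity}iii). Then $\ell(p_\infty)=0$, and $w=0$ becomes $B(p_\infty)\xi_\infty=0$. This says that $\xi_\infty\in\ker G_{\mathcal Z}(p_\infty)$ and $U(p_\infty)\xi_\infty\in\mathcal Z$. The ports~\eqref{eq:ports} therefore converge to
\[
\bigl(0,\,p_\infty,\,\bar E^\top p_\infty,\,b\,U(p_\infty)\xi_\infty\bigr)
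\in\{0\}\times\mathcal M\times\mathcal C\times\mathcal Z.
\]
Under Assumption~\ref{ass:subspace}(i), \eqref{eq:invariance} gives $x_\infty\in\mathcal X_\star$.
\end{proof}

Since $r\in(0,\rho]$ is arbitrary, Theorem~\ref{thm:main} contains every assertion of~\cite[Theorem~1]{yue2026forces}. For $\mathcal Z=\{0\}$ we have $G_{\mathcal Z}=I_m$ and $\xi_\infty=0$, which also recovers~\cite[Corollary~1]{yue2026forces}.

\begin{remark}[The gain condition]
Differentiating $V_{\mathrm{cl}}$ produces the cross term $-b(Rh)^\top(I_m-G_{\mathcal Z})\xi$, where $h$ is the displacement of $p$ from $\mathcal M$. Condition~\eqref{eq:gain} is used in~\cite[Lemma~1]{yue2026forces} to dominate this term, which has no counterpart in~\eqref{eq:balance}. That lemma shows that $V_{\mathrm{cl}}$ is nonincreasing, a property we neither use nor claim. Both theorems assert only the existence of $\varepsilon_0$, and we do not compare the values that the two proofs produce.
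\end{remark}

\subsection{Convergence Without the Spectral Gap}
The proof of the original theorem is complete at this point. We add a variant in which the spectral gap is not assumed.

\begin{corollary}[Invariant subspaces]\label{cor:invariant}
Let $p^\star$ be infinitesimally rigid, let $a,b,g>0$, and let $\mathcal Z\subseteq\ker\bar E$ satisfy Assumption~\ref{ass:subspace}(i). Then all conclusions of Theorem~\ref{thm:main} hold for every $r>0$, with $\mu_{\mathcal Z}$ taken to be the smallest positive eigenvalue of $G_{\mathcal Z}(p^\star)$.
\end{corollary}

\begin{proof}
This eigenvalue exists because $\bar EB=R^\top\ne0$. Again assume $r\le r_0$. Assumption~\ref{ass:subspace}(ii) entered only through the second inequality in~\eqref{eq:gaps}, and Step~2 uses~\eqref{eq:dissipation} only where $N<r$. It therefore suffices to show that, uniformly on $\{N<r\}$,
\begin{equation}\label{eq:approximate_gap}
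\|\dot\xi\|^2\ge\mu_{\mathcal Z}\|w\|^2-O(Ns^2).
\end{equation}
Let $q\in\mathcal M$ be nearest to $p$, and let $z:=b\ell-a\xi=O(N)$. Lemma~\ref{lem:rigidity}iii) and~\eqref{eq:elimination} give $\|p-q\|=O(s)$, so
\[
G_{\mathcal Z}(q)z=\dot\xi+O(Ns),\qquad B(q)z=w+O(Ns).
\]
By~\eqref{eq:invariance}, $\|G_{\mathcal Z}(q)z\|^2\ge\mu_{\mathcal Z}\|B(q)z\|^2$. Expanding both sides and using $\|\dot\xi\|\le\|w\|\le s$ yields~\eqref{eq:approximate_gap}.
\end{proof}

\section{Examples}\label{sec:examples}
Two examples show that the hypotheses we removed are real restrictions.

\emph{Small gains.} For the twelve-agent framework of~\cite[Section~V]{yue2026forces} with $\mathcal Z=\ker\bar E$, the reported spectral bound at $p^\star$ is $0.011$. With $a=b=1$, condition~\eqref{eq:gain} then requires $g>21$. Since $\ker\bar E$ is rotation invariant, Corollary~\ref{cor:invariant} gives local exponential convergence for every $g>0$. This includes $g=2$, for which linearized decay rates are computed in~\cite{yue2026forces}.

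\emph{A single self-stress.} Suppose $m>2n-3$. Choose a nonzero $\omega\in\ker R(p^\star)^\top$, and set
\[
f:=U(p^\star)\omega,\qquad \mathcal Z:=\spn\{f,(I_m\otimes J)f\}.
\]
This is the smallest rotation-invariant subspace of $\ker\bar E$ containing $f$, and its elements are the vectors $c(I_m\otimes Q)f$ with $c\ge0$ and $Q\in SO(2)$. By force balance, two edges in the support of $\omega$ share a vertex. There are configurations $p$ arbitrarily near $p^\star$ at which the angle between these edges has changed modulo $\pi$. At such $p$, no nonzero element of $\mathcal Z$ acts along both edges, so $G_{\mathcal Z}(p)$ is positive definite. Since $G_{\mathcal Z}(p^\star)\omega=0$, its smallest eigenvalue tends to zero as $p\to p^\star$. Thus Assumption~\ref{ass:subspace}(ii) fails, while Corollary~\ref{cor:invariant} applies.

\section{Concluding remarks}\label{sec:conclusion}
We proved the local convergence theorem of~\cite{yue2026forces} by differentiating a velocity storage and integrating the resulting bound on the speed. For an infinitesimally rigid planar target and either part of Assumption~\ref{ass:subspace}, the argument gives local exponential convergence to a single equilibrium for all positive gains. As in the original theorem, the initial controller state must be small. Under a large sustained stress, the remainder in~\eqref{eq:balance} need not be small relative to the dissipation, and our argument does not decide stability in that regime.

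\end{document}
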